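# Fare Enough: How Many Sellers the Linear Mean Field Model of Ticket Pricing Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ sellers who set prices for finite stocks of tickets over a horizon $T$, with linear demand and publicly observed sales. Aydın, Parmaksız and Sircar (2025) replace this game by a mean field game. We determine, up to logarithms, how large $N$ must be for the sales record to be unable to reveal the replacement. Fix any level of competition and a bound on the product of the interest rate and $T$. If $N\ge CT^2(\log T)^C$, then for all inventories the game has exactly one subgame perfect equilibrium in pure strategies. Its prices agree with the mean field prices, re-solved at current inventories, to order $1/N$ in root mean square, and the two laws of the entire sales history are within $T/\sqrt N$ in total variation, both up to powers of $\log T$. The exponent two cannot be lowered. In an undiscounted market of single-ticket and unlimited sellers, the distance tends to one when $\sqrt N\ll T\le cN$. When $T$ is a small multiple of $N$, the mean field model gives the wrong limit there even for the fraction of sellers who have sold out.

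## 1 Introduction

A seller of tickets works against a fixed stock and a fixed date. Since [Gallego and van Ryzin (1994), 15], her problem has usually been posed as the control, through price, of the intensity of a counting process. With competitors, the state is the vector of all inventories, and each price moves every seller's intensity. The resulting game is hard to compute, and even existence and uniqueness of its equilibria are in question.

A mean field model of this market was proposed in [Aydın, Parmaksız and Sircar (2025), 3]. That paper proves existence and uniqueness under weak competition and leaves the connection with finitely many sellers to future work. The extension to overselling in [Chen and Nakano (2026), 9] also leaves it open. A related model appears in [Donnelly and Li (2022), 11]. Ticket markets have a second large parameter besides $N$: in the units of [3], the horizon $T$ measures the number of potential customers per seller, and the computations there take $T=200$ with up to $100$ seats. We therefore ask how many sellers are needed for a given horizon.

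Work on finitely many sellers points to a possible obstacle. For homogeneous goods, [Dudey (1992), 13] and [Martínez-de-Albéniz and Talluri (2011), 20] show that a well-stocked seller may gain by letting a rival sell out. These competitor scarcity effects are studied for differentiated goods in [Betancourt, Hortaçsu, Öry and Williams (2024), 5]. Approximate equilibria for large volumes are constructed in [Gallego and Hu (2014), 14], and a diffusion model with linear demand is analyzed in [Ledvina and Sircar (2011), 19]. A mean field seller ignores scarcity effects, so the issue is how fast they accumulate.

In mean field game theory, [Cardaliaguet, Delarue, Lasry and Lions (2019), 7] introduced the comparison of Nash equilibria with the feedback given by the master equation. It was carried to finite state spaces in [Bayraktar and Cohen (2018), 4] and [Cecchin and Pelino (2019), 8], and sharpened in [Arnese and Lacker (2026), 2]. These results on games fix the horizon, and each player controls only her own state. Approximate equilibria for quantity competition with exhaustible stocks are obtained in [Graber and Mouzouni (2020), 17]. Closest to our method is [Cirant, Jackson and Redaelli (2025), 10], extended to interaction through controls in [Jackson and Mészáros (2025), 18]. For displacement monotone diffusion games, [10] proves convergence when the noise vanishes more slowly than $N^{-1/2}$, and asks whether the underlying smallness condition is sharp. That theory does not cover our game, where players control one another's jumps, exit at zero stock, and may sell at rates as low as $1/T$.

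We prove a sufficient condition and a converse that match up to logarithms. With linear demand and bounded total discounting, about $T^2$ sellers ensure that the equilibrium is unique and statistically indistinguishable from re-solved mean field play. The competition level is arbitrary, and no constant depends on the inventories. In an explicit market, scarcity effects shift the sold-out fraction by at least a multiple of $T/N$. This overtakes the sampling error $N^{-1/2}$ when $N$ falls below order $T^2$.

Section 2 describes the two games and states the results. Section 3 draws consequences for the mean field approximation, and Section 4 concludes. The proofs are in Appendices A–D.

## 2 The Mean Field Game and the Finite Market

Fix a competition parameter $\epsilon>0$ and a number $R\ge0$. Throughout, $T\ge3$ and the interest rate satisfies $0\le r\le R/T$. We write $f\lesssim g$ for $f\le Cg$ and $f\lessapprox g$ for $f\le C(\log T)^Cg$, where $C$ depends only on $\epsilon$ and $R$. Put
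$$\tau=T-t,\qquad \omega(t)=\frac1{1+\tau}.$$
Positive inventories lie in $\mathcal K=\{1,\dots,K\}\cup\{\infty\}$. The level $\infty$, with $\infty-1=\infty$, represents a seller whose stock never binds. It may be left unoccupied.

### 2.1 Mean Field Dynamics

Let $m_k$ be the proportion of sellers with $k$ tickets, $V_k$ their value and $\lambda_k$ their sales rate, with $V_0=\lambda_0=0$. Write $y_k=\Delta V_k=V_k-V_{k-1}$, and let $\eta=1-m_0$ be the active proportion. The HJB–Kolmogorov system of [3] can be written, for $k\in\mathcal K$, as
$$
\begin{aligned}
&\dot V_k=rV_k-\lambda_k^2,\qquad V_k(T)=0,\qquad \lambda_k=\tfrac12(A-y_k),\\
&A=1-\epsilon\sum_km_k\lambda_k,\qquad \dot m=\sum_km_k\lambda_k(e_{k-1}-e_k),
\end{aligned}\tag{2.1}
$$
where the $e_k$ are unit vectors. Prices are $p_k=A-\lambda_k$. The intercept $A$ equals $(1+\epsilon\eta\bar p)/(1+\epsilon\eta)$, with $\bar p$ the average price, which is the form used in [3]. We call a solution *positive* if all $\lambda_k>0$ at all times.

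### 2.2 The Game with $N$ Sellers

A state is a vector $x$ of inventories, and $I=\{i:x_i>0\}$ is its set of active sellers. Let $\gamma=\epsilon/(N-1)<1$. The quadratic utility in [3, Appendix A] gives, at prices $p_i\in[0,1]$, the sales rates
$$
\lambda_i=\frac{(A-p_i)^+}{1-\gamma}\quad(i\in I),\qquad A=1-\gamma\sum_{j\in I}\lambda_j. \tag{2.2}
$$
These rates are at most one. Sold-out sellers have rate zero.

A strategy is a Borel rule that selects a price from the current time and the history of all earlier sales. Each seller maximizes expected discounted revenue. A *perfect equilibrium* is a profile of strategies that is a Nash equilibrium after every history. We identify profiles that agree at almost every time after each history.

### 2.3 Main Results

The first statement supplies estimates on the mean field game that are uniform in $K$. Let $D_j=\partial_{m_j}-\partial_{m_{j-1}}$.

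**Proposition 2.1.** *For every starting time $t$ and distribution $m$, system (2.1) has exactly one positive solution. Its initial marginal values $Y_k(t,m)$ and rates $\Lambda_k(t,m)$ are smooth. With $d_k=\Lambda_k-\Lambda_{k-1}$ and $\phi_k=d_k+\omega$:*

*(a) $\omega\lesssim\Lambda_k\le\frac12$, $\;0\le d_k\le\Lambda_k/k$ and $\Lambda_k\phi_k\lesssim\omega$. Prices lie in $[1/(2+\epsilon),1]$.*

*(b) The matrix $P_{kj}=-D_jY_k$ is symmetric and positive semidefinite, and $|P_{kj}|\lessapprox\sqrt{\phi_k\phi_j}$.*

*(c) $|D_j^2Y_k|\lessapprox\phi_j\sqrt{\phi_k/\omega}$.*

The proof is in Appendix B. Let $m^x$ be the empirical distribution of a state $x$. The *re-solved* mean field rates, marginal values and prices are
$$\hat\lambda_i=\Lambda_{x_i}(t,m^x),\qquad \hat y_i=Y_{x_i}(t,m^x),\qquad \hat p_i=\hat\lambda_i+\hat y_i,$$
all taken to be zero for $i\notin I$. Let $\hat{\mathbb P}$ be the law of the sales history generated by the rates $\hat\lambda$, and let $\mathbb P$ be its law in equilibrium. We write $\mathcal H$ for relative entropy and $d_{TV}\in[0,1]$ for total variation distance.

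**Theorem 2.2.** *There is $C=C(\epsilon,R)$ such that the following holds with $\mathsf L=C(\log T)^C$. If $N\ge\mathsf LT^2$, then for every $K$ and every initial state the game has exactly one perfect equilibrium. It is Markov, and every active seller has a positive sales rate. At all times and states,*
$$\sum_{i\in I}\Big(|p_i-\hat p_i|^2+|\lambda_i-\hat\lambda_i|^2\Big)\le\frac{\mathsf L}N. \tag{2.3}$$
*Moreover,*
$$2\,d_{TV}(\mathbb P,\hat{\mathbb P})^2\le\mathcal H(\mathbb P\,|\,\hat{\mathbb P})\le\frac{\mathsf LT^2}N. \tag{2.4}$$

For the converse, let $\eta^N(t)$ be the active fraction of the $N$ sellers. Let $\eta(t)$ be its prediction from (2.1), started at the initial empirical distribution.

**Theorem 2.3.** *There are $c_0,c,C>0$, depending only on $\epsilon$, with the following property. Let $r=0$ and $C\sqrt N\le T\le cN$. Give $\lfloor c_0N\rfloor$ sellers one ticket each, and give the others unlimited stock. Then the game has exactly one perfect equilibrium, and*
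$$
\mathbb P\Big(\eta^N(T/2)\le\eta(T/2)-\frac{cT}N\Big)\ge1-\frac{CN}{T^2},\qquad d_{TV}(\mathbb P,\hat{\mathbb P})\ge1-\frac{CN}{T^2}. \tag{2.5}
$$
*Both inequalities also hold for any perfect equilibrium of the game in which the unlimited stocks are replaced by $K$ tickets, provided $K$ is large enough and $r\ge0$ is small enough in terms of $\epsilon$, $N$ and $T$.*

*Remark 2.4.* The last sentence makes no existence claim for finite $K$. It shows that the exponent in Theorem 2.2 cannot be lowered by excluding unlimited stocks or zero interest.

The proof of Theorem 2.2, in Appendix C, is an energy estimate for first differences of the Nash system. Absorbing the strategic terms by the noise follows the idea of [10]. The difficulty here is that the noise may be as weak as $1/T$, while only logarithms may be lost over the horizon. The weights $\phi_k$ are designed for this. Theorem 2.3 lies outside the range of that estimate. It is proved in Appendix D by solving the game in an algebra of polynomials.

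## 3 Consequences for the Mean Field Approximation

### 3.1 Approximate Equilibria and Inventory Distributions

Part (i) below gives, for the re-solved prices, the $\varepsilon_N$-Nash property sought in [3], with $\varepsilon_N=O(1/N)$ at each fixed horizon. Part (ii) concerns the single solution $(V^*,m^*)$ of (2.1) started from the initial empirical distribution. Let $X_t$ denote the state of the finite market.

**Corollary 3.1.** *Under the hypotheses of Theorem 2.2:*

*(i) If all sellers post $\hat p$, the gain from any unilateral deviation, after any history, is $\lessapprox T/N$.*

*(ii) In equilibrium, for every $t$ and every function $\varphi$ of inventory with values in $[0,1]$,*
$$
\mathbb E\int_0^T\sum_{i\in I}\big|p_i-p^*_{X^i_s}\big|^2ds\lessapprox1,\qquad
\mathbb E\Big|\frac1N\sum_i\varphi(X^i_t)-\sum_km^*_k(t)\varphi(k)\Big|^2\lessapprox\frac TN .
$$

### 3.2 Why the Approximation Fails

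In the market of Theorem 2.3, small rivals affect a large seller in two ways. They make her demand more elastic, which lowers her price. But a customer diverted to one of them removes that rival, which raises it. The second effect is the larger one for every $\epsilon>0$, as (D.5) shows.

The demand intercept therefore carries a premium of order $1/N$ that disappears as small sellers exit. A single-ticket seller prices only about $1/T$ above the value of keeping her ticket. Expecting the premium to fade, she raises her sales rate by a relative amount of order $T/N$.

## 4 Conclusion

For linear demand and bounded $rT$, the number of sellers needed to make the finite market indistinguishable from the re-solved mean field model, uniformly over inventories, is $T^2$ up to logarithms.

Several questions remain. We do not know whether uniqueness and the law of large numbers hold for all inventories when $T\ll N\ll T^2$. Theorem 2.3 shows that the latter can fail when $T$ is proportional to $N$. We have not tracked the constants, so the results concern scaling and give no numerical error bound for a particular route. Nonlinear demand, and strategies that react directly to posted prices, are not covered.

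## Appendix A. The Finite-Player Game

### A.1 The Nash system

Let $x^j$ be the state after a sale by $j$, with $x^j=x$ if $j\notin I$. Put
$$\Delta_jf(x)=f(x)-f(x^j),\qquad \mathcal D=\partial_t-\sum_j\lambda_j\Delta_j.$$
For a matrix $\theta$, the *instantaneous game* has payoffs $H^i_\theta=\lambda_ip_i-\sum_j\theta_{ij}\lambda_j$. Wherever $\lambda_i>0$, equation (2.2) gives $p_i=1-\lambda_i-\gamma\sum_{j\ne i}\lambda_j$. Thus $H^i_\theta$ is a function of $\lambda$.

Suppose all rates in $I$ are positive. A change in $p_i$ that raises $\lambda_i$ lowers each other rate in the proportion $g=\gamma/(1+\gamma(|I|-2))$. The first-order conditions are therefore
$$
1-2\lambda_i-\gamma\sum_{j\ne i}\lambda_j-\theta_{ii}=\sigma_i,\qquad \sigma_i:=-g\sum_{j\in I\setminus\{i\}}(\theta_{ij}+\gamma\lambda_i). \tag{A.1}
$$
With $\kappa=\gamma+g\gamma(|I|-1)=2\gamma-(1-\gamma)g$, they read
$$
(2-\kappa)\lambda_i+\gamma\,\mathbf 1\cdot\lambda=1-\theta_{ii}+g\sum_{j\in I\setminus\{i\}}\theta_{ij}. \tag{A.2}
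$$
For $\gamma\le\frac12$ this linear system has an inverse bounded on $\ell^\infty$, uniformly in $N$. The *Nash system* is the ordinary differential equation
$$
(\mathcal D-r)v^i+\lambda_ip_i=0,\qquad v^i(T,\cdot)=0, \tag{A.3}
$$
in which $\lambda$ solves (A.2) with $\theta_{ij}=\Delta_jv^i$, and $p_i=1-\lambda_i-\gamma\sum_{j\ne i}\lambda_j$.

### A.2 Verification and uniqueness

**Lemma A.1.** *There is $C_0=C_0(\epsilon)$ with the following property. Let $N\ge C_0$ and $\Theta\ge1$. Suppose (A.3) has a solution on $[0,T]$ such that, at all states reachable from the initial one,*
$$\sum_j|\theta_{ij}|\le\Theta,\qquad \min(\lambda_i,p_i)\ge C_0\Theta/N\qquad(i\in I).$$
*Then its prices form the only perfect equilibrium.*

*Proof.* Mark the given solution with bars.

*Existence.* Fix the prices of the rivals of $i$. Her choices correspond to rates $\lambda_i\in[0,\lambda^{\max}]$, where $\lambda^{\max}$ is attained at price zero. The intercept and the other rates are piecewise linear in $\lambda_i$, with slopes $O(1/N)$. Hence no deviation from $\bar p$ drives a rival's rate to zero. Her payoff is then a concave quadratic on the whole interval, maximized at $\bar\lambda_i$. Dynkin's formula shows that $\bar p$ is a perfect equilibrium.

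*Stability of the instantaneous game.* We claim that every Nash equilibrium for any matrix $\theta$ satisfies
$$|\lambda-\bar\lambda|_\infty\le C\varrho,\qquad \varrho:=\max_{i,j}|\theta_{ij}-\bar\theta_{ij}|. \tag{A.4}$$
Put $\chi=\varrho+\Theta/N$. The one-sided derivatives of $H^i_\theta$ along her choices are $A-2\lambda_i-\bar\theta_{ii}+O(\chi)$. Also $\bar A-2\bar\lambda_i-\bar\theta_{ii}=O(\chi)$. This gives two implications.

- If $\lambda_i>\bar\lambda_i$, then $2(\lambda_i-\bar\lambda_i)\le A-\bar A+C\chi$.
- If $\lambda_i<\bar\lambda_i$, then either $2(\lambda_i-\bar\lambda_i)\ge A-\bar A-C\chi$, or $p_i=0$ and $(1-\gamma)(\lambda_i-\bar\lambda_i)\ge A-\bar A$.

If $A-\bar A>C\chi$, it follows that $\lambda\ge\bar\lambda$, which contradicts $A-\bar A=-\gamma\mathbf 1\cdot(\lambda-\bar\lambda)$. The case $A-\bar A<-C\chi$ is excluded in the same way. Thus $|A-\bar A|$ and $|\lambda-\bar\lambda|_\infty$ are $O(\chi)$, which proves (A.4) when $\varrho\ge\Theta/N$. Otherwise, for $C_0$ large, all rates and prices are positive. Then (A.2) holds and gives (A.4).

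*Uniqueness.* Let $v^i(t,h)\in[0,T]$ be the continuation payoffs of a perfect equilibrium after history $h$. Let $\theta_{ij}$ be the fall in $v^i$ caused by a sale of $j$ at time $t$. Conditioning on the next sale gives $\partial_tv^i-rv^i+H^i_\theta=0$ for almost every $t$.

At almost every $t$, the prices are a Nash equilibrium of the instantaneous game. If not, some rational price improves some $H^i_\theta$ on a set of times of positive measure. Using it on that set until the next sale is a profitable deviation.

Dynkin's formula now gives
$$v^i-\bar v^i=\mathbb E\int_t^Te^{-r(s-t)}\big[H^i_{\bar\theta}(\lambda)-H^i_{\bar\theta}(\bar\lambda)\big]ds .$$
The bracket is $O(\Theta|\lambda-\bar\lambda|_\infty)$. Let $E(t)$ be the supremum of $|v^i-\bar v^i|$ over sellers, histories and times in $[t,T]$. By (A.4), $E(t)\le C\Theta\int_t^TE$. So $E=0$, and the rates and prices agree. ∎

## Appendix B. Proof of Proposition 2.1

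### B.1 Bounds on positive solutions

Along a positive solution put
$$d_k=\lambda_k-\lambda_{k-1},\quad h_k=\lambda_k^2-\lambda_{k-1}^2,\quad Q=\sum_km_k\lambda_k,\quad \Gamma=\dot A-rA.$$
Then $\dot y_k=ry_k-h_k$ and $2\dot\lambda_k=\Gamma+2r\lambda_k+h_k$. Therefore
$$\dot Q=\sum_km_k(\dot\lambda_k-\lambda_kd_k)=\tfrac12\eta\Gamma+rQ-\tfrac12\sum_km_kd_k^2,$$
and $A=1-\epsilon Q$ yields
$$\Gamma=\frac{\epsilon\sum_km_kd_k^2-2r}{2+\epsilon\eta}\ge-r. \tag{B.1}$$

Since $y_\infty=d_\infty=0$, it suffices to consider finite $k$. For $k\ge2$ we have $\dot d_k=rd_k+\frac12(h_k-h_{k-1})$ and $d_k(T)=0$. By induction $d_k>0$ before $T$. It follows that $y_k\ge0$, $\lambda_k\le A/2$ and $2/(2+\epsilon)\le A\le1$. This gives the bounds on prices.

For $k\ge2$ put $f_k=d_{k-1}-d_k$ and $\tilde\lambda_k=\lambda_{k-2}+f_k/2$. Then
$$\dot d_k=rd_k+d_k^2-G_k,\qquad G_1=\tfrac12(d_1^2-\Gamma),\qquad G_k=\tilde\lambda_kf_k\quad(k\ge2), \tag{B.2}$$
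and so
$$\dot f_k=(r+d_k+d_{k-1}+\tilde\lambda_k)f_k-G_{k-1},\qquad f_k(T)\ge0.$$
On a terminal interval where $G_1\ge0$, induction gives $f_k\ge0$ and $G_k\ge0$. Then (B.1) gives $\Gamma\le\frac\epsilon{2+\epsilon}d_1^2$, so $G_1>0$ there. Since $G_1(T)>0$, these inequalities hold at all times.

Thus $\lambda_k$ is concave in $k$, and $d_k\le\lambda_k/k$. Also $\dot\lambda_1\le r\lambda_1+\lambda_1^2$, so $1/\lambda_1\le e^R(2+\epsilon+\tau)$.

Finally,
$$\dot h_k=\Gamma d_k+2rh_k+\lambda_kh_k-\lambda_{k-1}h_{k-1}.$$
Suppose $k$ maximizes $h_k$ and $h_k>r$. Since $d_k\ge h_k$, we get $\dot h_k\ge d_k(h_k-r)\ge(h_k-r)^2$. As $h_k(T)\le\frac14$, it follows that
$$\lambda_kd_k\le h_k\le r+\frac1{4+\tau}\lesssim\omega.$$
This proves (a).

### B.2 The sale time of the marginal ticket

In this appendix $X$ is the inventory of one seller who uses the rates $\lambda_k$. Let $q_k(s)=\mathbb E_{t,k}\lambda_{X_s}(s)$ and $\pi_k=q_k-q_{k-1}$. Write $(b,f)=\int_t^Te^{-r(s-t)}bf\,ds$, with norm $\|\cdot\|$.

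**Lemma B.1.** $\|\pi_k\|^2\lessapprox\phi_k(t)$.

*Proof.* Since $\pi_\infty=0$, let $k$ be finite. Couple two sellers who start from $k$ and $k-1$. At levels $(j,j-1)$ they sell together at rate $\lambda_{j-1}$ and merge at rate $d_j$. If $\varsigma$ is the merging time, then $\pi_k(s)=\mathbb E[d_{X_s};s<\varsigma]$. Hence
$$\|\pi_k\|^2\le\mathbb E\int_t^{\varsigma\wedge T}e^{-r(s-t)}d_{X_s}^2\,ds. \tag{B.3}$$

Let $L=\lceil\log T\rceil\ge2$, $\beta=1/L$ and $\alpha=1-\beta$. Set $\psi_k=w_kd_k^\alpha$, where $w_1=1$, $w_2=4$ and
$$\log\frac{w_k}{w_{k-1}}=\frac1{k-2}-\frac1{k-2+L}\qquad(k\ge3).$$
Then $1\le w_k\le4eL$. We claim that
$$\dot\psi_k-r\psi_k+\lambda_{k-1}(\psi_{k-1}-\psi_k)-d_k\psi_k\le-\beta d_k\psi_k. \tag{B.4}$$
For $k=1$ this follows from (B.2). For $k\ge2$ put $u=d_{k-1}/d_k\ge1$ and $\varrho=\tilde\lambda_k/\lambda_{k-1}$. By (B.2) it is enough to show
$$1+\alpha\varrho(u-1)\ge\frac{w_{k-1}}{w_k}u^\alpha.$$
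For $k=2$ we have $\varrho=(u-1)/(2u)$, so the left side is at least $1+(u-1)^2/(4u)\ge u/4$. For $k\ge3$, concavity gives $\varrho\ge\frac{k-2}{k-1}$. By the weighted arithmetic–geometric mean inequality, the left side is at least
$$
\beta\Big(1+\frac{L-1}{k-1}\Big)+\alpha\,\frac{k-2}{k-1}\,u\ \ge\ \Big(1+\frac{L-1}{k-1}\Big)^{\beta}\Big(\frac{k-2}{k-1}\Big)^\alpha u^\alpha .
$$
The logarithm of the coefficient of $u^\alpha$ is at least $\frac\alpha{k-2+L}-\frac\alpha{k-2}$. This proves (B.4).

Since $d_k\psi_k\ge d_k^2$, Dynkin's formula bounds (B.3) by $L\psi_k(t)$. Finally $d_k^\alpha\le e(d_k+1/T)$. ∎

We also record that
$$\mathbb E\int\phi_{X_s}1_{\{X_s>0\}}\,ds\lesssim\log T. \tag{B.5}$$
Indeed, $d_k\le\lambda_k/k$ and each level is left at most once. Levels $k\le T$ therefore contribute at most $\sum_{k\le T}1/k$ to $\mathbb E\int d_{X_s}ds$. Higher levels contribute at most one.

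### B.3 Existence and uniqueness

Regard the solution of the HJB equation as a smooth function of the path $A\in C([t,T])$. Use superscripts for its directional derivatives. Then $\lambda^b_k=\frac12(b-\Delta V^b_k)$, and differentiation gives
$$
\begin{aligned}
V^b_k(t)&=(q_k,b),\qquad V^{bf}_k(t)=2\,\mathbb E_{t,k}\int_t^Te^{-r(s-t)}\lambda^b\lambda^f\,ds,\\
V^{bbf}_k(t)&=-\mathbb E_{t,k}\int_t^Te^{-r(s-t)}\big(\lambda^f\Delta V^{bb}+2\lambda^b\Delta V^{bf}\big)ds.
\end{aligned}\tag{B.6}
$$
The integrands are evaluated at $X_s$ and vanish at zero stock. The equilibrium condition is
$$(A-1,f)+\epsilon\sum_km_kV^f_k(t)=0\quad\text{for all }f. \tag{B.7}$$
Its derivative in $A$ is the symmetric form
$$\mathfrak a(b,f)=(b,f)+\epsilon\sum_km_kV_k^{bf}(t),\qquad \mathfrak a(b,b)\ge\|b\|^2.$$
This is the convex structure used for diffusion models in [Graber and Mouzouni (2018), 16].

For a positive solution, $V_k$ is the optimal revenue against the intercept $A$. Given two positive solutions, we therefore have $\tilde V_k\ge V_k+(q_k,\tilde A-A)$, and likewise with the roles exchanged. Summing gives
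$$0\le(\tilde Q-Q,\tilde A-A)=-\epsilon\|\tilde Q-Q\|^2,$$
which proves uniqueness.

Eliminating $A$ makes (2.1) a smooth ODE. Consider a solution of its linearization whose $m$-component vanishes at $t$ and whose $V$-component vanishes at $T$. Its intercept variation $b$ satisfies $\mathfrak a(b,\cdot)=0$, so the solution is zero. The implicit function theorem therefore applies to the shooting map $V(t)\mapsto V(T)$. Positive solutions persist under perturbation and depend smoothly on $(t,m,\epsilon)$.

The bounds of Section B.1 are uniform over competition parameters in $[0,\epsilon]$. They give existence at parameter zero, where the HJB equation decouples. They also show that the set of parameters with a positive solution is closed. Since it is open too, existence follows.

### B.4 Derivatives in the distribution

Let $b_j=D_jA$ be the derivative of the intercept path. Differentiating (B.7) gives $\mathfrak a(b_j,f)=-\epsilon(\pi_j,f)$. Hence $\|b_j\|\le\epsilon\|\pi_j\|$ and
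$$P_{kj}=-(\pi_k,b_j)=\epsilon^{-1}\mathfrak a(b_k,b_j).$$
With Lemma B.1, this proves (b).

Applied at time $s$, the lemma gives $|\lambda^b_k(s)|\lessapprox|b(s)|+\sqrt{\phi_k(s)}\,\|b\|$. By (B.5), $\mathbb E\int(\lambda^b)^2\lessapprox\|b\|^2$ from every starting point. Then (B.6) yields
$$|V^{bf}|\lessapprox\|b\|\|f\|,\qquad |V^{bbf}(t)|\lessapprox\omega^{-1/2}\|b\|^2\|f\|.$$
A second differentiation of (B.7), with $b=b_j$, gives
$$\mathfrak a(D_j^2A,f)=-2\epsilon\,\Delta V_j^{bf}-\epsilon\sum_km_kV_k^{bbf}.$$
As $\phi_j\ge\omega$, we obtain $\|D_j^2A\|\lessapprox\phi_j\omega^{-1/2}$. Part (c) follows from $D_j^2Y_k=(\pi_k,D_j^2A)+\Delta V_k^{bb}$. ∎

By uniqueness, $Y_k(s,m(s))=y_k(s)$ along a solution. This gives the master equation
$$\partial_tY_k-\sum_jm_j\Lambda_jD_jY_k=rY_k-(\Lambda_k^2-\Lambda_{k-1}^2). \tag{B.8}$$

## Appendix C. Proofs of Theorem 2.2 and Corollary 3.1

### C.1 Setup

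From now on $i,j,l$ label sellers and $|\cdot|$ is the Euclidean norm. Solve (A.3) backward from $T$, and define
$$y_i=\Delta_iv^i,\qquad \zeta=y-\hat y,\qquad \delta=\lambda-\hat\lambda,\qquad z^i_l=1_{\{l\ne i\}}\Delta_lv^i.$$
Fix $\vartheta\in(0,1)$ and assume $N\ge T^2/\vartheta^2$. Implicit constants will not depend on $\vartheta$. Finitely many times we shall require $\vartheta$ to lie below a bound of the form $1/(C(\log T)^C)$.

Work on an interval $[t_0,T]$ on which, at all states,
$$|\zeta|\le\vartheta/T,\qquad \max_i|z^i|\le\vartheta/T. \tag{C.1}$$
We will show that these inequalities improve themselves.

Let $B=2\,\mathrm{Id}+\frac\epsilon N\mathbf 1\mathbf 1^\top$. On $I$ we have $B\hat\lambda=\mathbf 1-\hat y$. By (A.2), also on $I$,
$$B\delta=s-\zeta,\qquad s_i=\kappa\lambda_i-\frac\gamma N\mathbf 1\cdot\lambda+g\,\mathbf 1\cdot z^i. \tag{C.2}$$
Set $s=0$ outside $I$. Since $\kappa,g\lesssim1/N$, it follows that $|\delta|\lesssim\vartheta/T$. For small $\vartheta$, therefore, $\frac89\hat\lambda_i\le\lambda_i\le2\hat\lambda_i$.

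Write $d_l$, $\phi_l$ and $P_{lj}$ for the quantities of Proposition 2.1 at $(t,m^x)$ and levels $x_l,x_j$. For inactive sellers set $d$ and $P$ to zero. Put
$$\bar\phi=\frac1N\sum_l\phi_l,\qquad \rho_l=\sqrt{\phi_l(\phi_l+\bar\phi)}.$$
Differentiating $A=1-\epsilon\sum_km_k\Lambda_k$ at the starting time gives
$$\big(1+\tfrac{\epsilon\eta}2\big)D_{x_l}A=-\epsilon d_l-\frac\epsilon{2N}\sum_jP_{jl},\qquad |D_{x_l}\Lambda_{x_j}|\lessapprox\rho_l+\sqrt{\phi_l\phi_j}.$$
The same calculation shows that first derivatives of $\Lambda$ are $\lessapprox1$ at every distribution. Along the segment from $m^x$ to $m^{x^l}$, all rates thus move by $\lessapprox1/N$, which is much less than $\omega$. So the rates and weights stay comparable. Taylor's formula gives, for active $j\ne l$,
$$
\begin{gathered}
\Big|\Delta_l\hat y_j+\frac{P_{jl}}N\Big|\lessapprox\frac{\phi_l}{N^2}\sqrt{\frac{\phi_j}\omega}\lesssim N^{-3/2},\qquad \sum_{j\ne l}|\Delta_l\hat\lambda_j|^2\lessapprox\frac{\rho_l^2}N,\\
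|\Delta_l\hat\lambda_j|+|\Delta_l\hat\lambda_l-d_l|+1_{\{x_l\ge2\}}|\Delta_l\hat y_l+2d_l|\lessapprox\frac1N.
\end{gathered}\tag{C.3}
$$

### C.2 Norms

Expectations refer to the chain with rates $\lambda$. Suprema run over $t\in[t_0,T]$ and all states. For vector fields $u$ and $F$, define
$$
[u]^2=\sup\Big\{|u(t,x)|^2+\mathbb E_{t,x}\int_t^T\sum_l\lambda_l|\Delta_lu|^2\Big\},\qquad
\|F\|_*^2=\sup\mathbb E_{t,x}\int_t^T\sum_{l\in I}\frac{F_l^2}{\phi_l},
$$
$$\langle u\rangle_l=|\Delta_lu|+|u_l|+|u|/\sqrt N.$$
The proof of (B.5) applies to each seller, so $\mathbb E\int\bar\phi\lesssim\log T$. Also $T^{-2}/\phi_l\lesssim1/T\lesssim\lambda_l$ on $I$. Hence
$$\|\rho\|_*\lessapprox\sqrt N,\qquad \|T^{-1}\langle u\rangle\|_*\lesssim[u]. \tag{C.4}$$

To a field $z$ supported on $I$, associate the field $\xi$ supported on $I$ that satisfies $B\xi=z$ there. Explicitly,
$$z_j=2\xi_j+a\quad(j\in I),\qquad a=\frac\epsilon N\mathbf 1\cdot\xi=\frac{\epsilon\,\mathbf 1\cdot z}{2N+\epsilon|I|}.$$
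These formulas give $|\xi|\asymp|z|$ and
$$|\Delta_l\xi|\lesssim|\Delta_lz|+1_{\{x_l=1\}}|z|/\sqrt N,$$
as well as the same bound with $\xi$ and $z$ exchanged. At most $N$ sellers can exit, so $\mathbb E\int\sum_l\lambda_l1_{\{x_l=1\}}\le N$. Therefore $[\xi]\asymp[z]$ and $\langle\xi\rangle_l\lesssim\langle z\rangle_l$.

Put $Z=\max_i[z^i]$ and $\mu=1/N+Z/\sqrt N$. Then $|s_i|+|\sigma_i|\lesssim\mu$. The coefficients $\kappa$ and $g$ change by $O(N^{-2})$ at an exit, so
$$|\Delta_ls|^2\lesssim N^{-2}|\Delta_l\lambda|^2+\frac1N\sum_i|\Delta_lz^i|^2+1_{\{x_l=1\}}\mu^2.$$
By (C.3), $|\Delta_l\lambda|^2\lessapprox|\Delta_l\delta|^2+\phi_l$. Thus $[s]\lessapprox\sqrt N\mu+[\delta]/N$, and (C.2) gives
$$[\delta]\lessapprox[\zeta]+\sqrt N\mu. \tag{C.5}$$

### C.3 The linear estimate

In an equation indexed by $l$, a prime denotes evaluation at $x^l$.

**Lemma C.1.** *Let $z$ be supported on $I$, vanish at $T$, and satisfy*
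$$(\mathcal D-r)z_l=d_l(z_l'-a)+\frac1N(P\xi)_l+F_l\qquad(l\in I). \tag{C.6}$$
*Then $[z]\lessapprox\|F\|_*+\vartheta[z]$.*

*Proof.* At every state, $(B\xi)_l=z_l+a1_{\{x_l=0\}}$. For $l\in I$ it follows that
$$(\mathcal D-r)(B\xi)_l=2d_l\xi_l'+\frac1N(P\xi)_l+\tilde F_l,\qquad \tilde F_l=F_l-d_l\Delta_la+1_{\{x_l=1\}}\delta_la'.$$
Here we used $d_l=\hat\lambda_l$ when $x_l=1$. Since $|\Delta_la|\lesssim|\Delta_l\xi|/\sqrt N$, we have $|\tilde F_l-F_l|\lesssim\frac\vartheta T\langle z\rangle_l$.

Let $\mathcal E=\xi\cdot B\xi$. Using $P\ge0$ and $B\ge2\,\mathrm{Id}$,
$$\mathcal D\mathcal E\ge\sum_{l\in I}\Big(4d_l\xi_l\xi_l'+2\lambda_l|\Delta_l\xi|^2+2\xi_l\tilde F_l\Big).$$
Now $4\xi_l\xi_l'\ge\xi_l^2-\frac43(\Delta_l\xi_l)^2$ and $\frac43d_l\le\frac32\lambda_l$. With $L=\lceil\log T\rceil$, we also have $2|\xi_l\tilde F_l|\le\phi_l\xi_l^2/L+L\tilde F_l^2/\phi_l$. Hence
$$\mathcal D\mathcal E\ge\frac12\sum_l\lambda_l|\Delta_l\xi|^2-\frac\omega L\mathcal E-L\sum_{l\in I}\frac{\tilde F_l^2}{\phi_l}.$$
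Because $\int_0^T\omega/L\le2$, Dynkin's formula with an integrating factor gives $[\xi]^2\lesssim L\|\tilde F\|_*^2$. Apply (C.4). ∎

### C.4 The effect of a rival's inventory

Apply $\Delta_l$ to (A.3), using the product rule
$$\Delta_l(\lambda_j\Delta_jv^i)=\lambda_j\Delta_j\Delta_lv^i+(\Delta_l\lambda_j)(\Delta_jv^i)'.$$
For active $i\ne l$, condition (A.1) at $x^l$ turns the result into
$$(\mathcal D-r)z^i_l=(z^i)'\cdot\Delta_l\lambda+\gamma\lambda_i\sum_{j\ne i}\Delta_l\lambda_j+\Delta_l\lambda_i\,(\Delta_l\lambda_i-\sigma_i'). \tag{C.7}$$
Let $\xi,a$ be associated with $z^i$. The leading term is
$$(z^i)'\cdot\Delta_l\hat\lambda=\xi'\cdot B\Delta_l\hat\lambda-1_{\{x_l=1\}}d_la'=-\xi'\cdot\Delta_l\hat y-1_{\{x_l=1\}}d_la'.$$
By (C.3), this equals $d_l((z^i_l)'-a')+\frac1N(P\xi')_l$ up to an error $\lessapprox N^{-1/2}\langle z^i\rangle_l$. Removing the primes from $a$ and $\xi$ costs the same amount.

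The remaining terms are bounded by (C.1), (C.3) and $|\sigma_i|\lesssim\vartheta/T$:
$$
\begin{aligned}
|(z^i)'\cdot\Delta_l\delta|&\le\tfrac\vartheta T|\Delta_l\delta|,\\
\Big|\gamma\lambda_i\sum_{j\ne i}\Delta_l\lambda_j\Big|&\lessapprox\frac{\rho_l}N+\frac{|\Delta_l\delta|}{\sqrt N},\\
|\Delta_l\lambda_i\,(\Delta_l\lambda_i-\sigma_i')|&\lessapprox\frac\vartheta T\Big(\frac1N+|\Delta_l\delta|\Big).
\end{aligned}
$$
Recall that $N^{-1/2}\le\vartheta/T\lesssim\rho_l$. So $z^i$ satisfies (C.6) with
$$|F_l|\lessapprox\frac{\rho_l}N+\frac\vartheta T\big(\langle z^i\rangle_l+\langle\delta\rangle_l\big)\qquad(l\ne i).$$
For $l=i$ we have $z^i_i\equiv0$. Then (C.6) holds with $F_i^2/\phi_i\lessapprox|z^i|^2/N$, which contributes $\lessapprox\vartheta Z$ to $\|F\|_*$. At states where $i$ is inactive, all terms vanish. Lemma C.1 and (C.4) give
$$Z\lessapprox N^{-1/2}+\vartheta\big(Z+[\delta]\big). \tag{C.8}$$

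### C.5 The marginal value of a seller's own inventory

Put $c=\Delta_l\lambda_l$ and $\hat c=\Delta_l\hat\lambda_l$. The same differencing with $i=l$, now using (A.1) at $x$, gives
$$(\mathcal D-r)y_l=-c\,(c+\Delta_ly_l+\sigma_l)+J_l,\qquad J_l=\sum_{j\ne l}(z^l_j+\gamma\lambda_l)'\,\Delta_l\lambda_j. \tag{C.9}$$
Let $\hat{\mathcal D}$ be the operator $\mathcal D$ with rates $\hat\lambda$. Define a residual by
$$(\hat{\mathcal D}-r)\hat y_l=-\hat c\,(\hat c+\Delta_l\hat y_l)+\mathcal R_l. \tag{C.10}$$
It vanishes if $x_l=\infty$. For $k=x_l$ finite, the master equation (B.8) gives
$$\mathcal R_l=-\sum_{j\ne l}\hat\lambda_j\Big(\frac{P_{lj}}N+\Delta_j\hat y_l\Big)-\frac{\hat\lambda_lP_{ll}}N+u_1^2-\hat\lambda_l'u_2.$$
Here $u_1$ and $u_2$ are the values of $\Lambda_{k-1}$ and $Y_{k-1}$ at $m^x$ minus their values at $m^{x^l}$. Both are zero if $k=1$.

By (C.3) and $\hat\lambda_j\phi_j\lesssim\omega$, the sum is $\lessapprox\sqrt{\omega\phi_l}/N$. Parts (a) and (b) of Proposition 2.1, used at levels $k-1$ and $k$, give the same bound for $\hat\lambda'_lu_2$. The other two terms are $\lessapprox\phi_l/N$. Thus $|\mathcal R_l|\lessapprox\rho_l/N$.

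Subtracting (C.10) from (C.9),
$$
(\mathcal D-r)\zeta_l=\Big\{-(c+\hat c)\Delta_l\delta_l-c\,\Delta_l\zeta_l+\delta_l'\Delta_l\hat y_l\Big\}+\sum_{j\ne l}\delta_j\Delta_j\hat y_l-c\sigma_l+J_l-\mathcal R_l .
$$
Let $\xi,a$ now be associated with $\zeta$. By (C.2), $|\delta_j+\xi_j|\lesssim\mu$ for every $j$. Call a term *admissible* if its absolute value is
$$\lessapprox\rho_l\mu+\frac\vartheta T\big(\langle\zeta\rangle_l+\langle\delta\rangle_l\big).$$

- Both $c$ and $\hat c$ differ from $d_l$ by $\lessapprox\vartheta/T$, and $\delta_l'=0$ when $x_l=1$. Up to admissible terms, the braces equal $-d_l(2\delta_l+\zeta_l-\zeta_l')$. Since $2\delta_l+\zeta_l=a+O(\mu)$, they reduce to $d_l(\zeta_l'-a)$.
- By (C.3), the next sum is $-\frac1N(P\delta)_l$ up to an admissible term. Since $\frac1N\sum_j|P_{lj}|\lessapprox\rho_l$, it reduces to $\frac1N(P\xi)_l$.
- The terms $c\sigma_l=\hat c\sigma_l+\sigma_l\Delta_l\delta_l$ and $\mathcal R_l$ are admissible.
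- The coefficient vector in $J_l$ has norm $\lesssim\min(\sqrt N\mu,\vartheta/T)$. Splitting $\Delta_l\lambda=\Delta_l\hat\lambda+\Delta_l\delta$ and using (C.3) shows that $J_l$ is admissible.

So $\zeta$ satisfies (C.6) with admissible $F$, and
$$[\zeta]\lessapprox N^{-1/2}+Z+\vartheta\big([\zeta]+[\delta]\big). \tag{C.11}$$

### C.6 Closing the estimates

Together, (C.5), (C.8) and (C.11) give
$$Z+[\zeta]+[\delta]\lessapprox N^{-1/2}+\vartheta\big(Z+[\zeta]+[\delta]\big).$$
Choose $\vartheta=1/(C(\log T)^C)$ small enough to absorb the last term. Then
$$Z+[\zeta]+[\delta]\lessapprox N^{-1/2}. \tag{C.12}$$
If $N\ge\mathsf LT^2$ and the constant in $\mathsf L$ is large, this bound is below $\vartheta/(2T)$. The inequalities (C.1) hold near $T$ and can never become equalities. The rates stay bounded, so the solution of (A.3) extends to $[0,T]$ and satisfies (C.12).

Over active sellers, $|p-\hat p|\lesssim|\delta|+N^{-1/2}$, which gives (2.3). We have $\lambda_i\gtrsim1/T$, $p_i\gtrsim1$ and $\sum_j|\Delta_jv^i|\le2+\sqrt NZ\lessapprox1$. Lemma A.1 therefore gives existence and uniqueness of the perfect equilibrium.

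Finally, the likelihood ratio for counting processes [Brémaud (1981), 6, Chapter VI] yields
$$
\mathcal H(\mathbb P\,|\,\hat{\mathbb P})=\mathbb E\int_0^T\sum_{i\in I}\Big(\lambda_i\log\frac{\lambda_i}{\hat\lambda_i}-\lambda_i+\hat\lambda_i\Big)\le\mathbb E\int_0^T\sum_{i\in I}\frac{\delta_i^2}{\hat\lambda_i}\lessapprox\frac{T^2}N. \tag{C.13}
$$
Pinsker's inequality completes (2.4). ∎

### C.7 Proof of Corollary 3.1

(i) Consider $H^i=\lambda_i(p_i-y_i)-z^i\cdot\lambda$, and fix any price for $i$. Replace her rivals' equilibrium prices by $\hat p$. By (2.2) and (2.3), this moves $\lambda_i$ by $\lessapprox1/N$ and the vector $\lambda$ by $\lessapprox N^{-1/2}$. It therefore moves $H^i$ by $\lessapprox1/N$.

Against the equilibrium prices, posting $\hat p_i$ loses $O(|\hat p_i-p_i|^2)\lessapprox1/N$. Apply Dynkin's formula to $v^i$. Up to errors $\lessapprox T/N$, every deviation from $\hat p$ earns at most $v^i$, and $\hat p$ earns at least $v^i$.

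(ii) With $A$ the equilibrium path from $(t,m)$, set
$$\mathcal P(t,m)=\sum_km_kV_k(t)+\frac1{2\epsilon}\|1-A\|^2.$$
By (B.7), $D_k\mathcal P=Y_k$. Put $\Phi=N\mathcal P(t,m^x)$ and $\Pi(\lambda)=\mathbf 1\cdot\lambda-\frac12\lambda\cdot B\lambda$. Differentiating $\mathcal P$ along (2.1) gives
$$\partial_t\Phi-r\Phi-\hat\lambda\cdot\hat y+\Pi(\hat\lambda)=0.$$
Since $|\Delta_j\Phi-\hat y_j|\lessapprox\phi_j/N$, it follows that
$$|(\mathcal D-r)\Phi+\Pi(\lambda)|\lessapprox|\delta|^2+\omega.$$
Next let $\Psi=\sum_iV^*_{x_i}(t)+\frac N{2\epsilon}\|1-A^*\|^2$. Direct calculation gives
$$(\mathcal D-r)\Psi+\Pi(\lambda)=-\sum_i(\lambda_i-\lambda^*_{x_i})^2-\frac N{2\epsilon}\Big(1-\frac\epsilon N\mathbf 1\cdot\lambda-A^*\Big)^2.$$
The functions $\Phi$ and $\Psi$ agree at the initial state and vanish at $T$. So the expected integral of these squares is $\lessapprox1$. This gives the price estimate.

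As in (C.13), the entropy of $\mathbb P$ relative to independent sellers with rates $\lambda^*$ is $\lessapprox T$. Let $U$ be the empirical error in the statement. Under the independent law, Hoeffding's inequality gives $\mathbb Ee^{NU^2}\le3$. The entropy inequality then gives $N\,\mathbb EU^2\lessapprox T$ under $\mathbb P$. ∎

## Appendix D. Proof of Theorem 2.3

### D.1 The reduced system

Apart from $\gamma$, $g$ and $\kappa$, notation here is local. Constants in $O(\cdot)$ depend only on $\epsilon$. Let $M=\lfloor c_0N\rfloor$, and let $n$ count the small sellers still active. Put
$$\alpha=\frac{\epsilon M}N,\qquad b=\epsilon-\alpha,\qquad \nu=\frac{\epsilon n}N,\qquad \tau_0=2(2+b),\qquad \bar\tau=\tau+\tau_0.$$
We take $c_0$ small, and then choose $c$ and $C$ so that $\alpha^{-2}\le T\le\alpha N$.

Let $u,\lambda$ be the value and rate of an active small seller, and let $w,\beta$ be those of a large seller. Regard $w$ as a function of $(x_1,\dots,x_M)\in\{0,1\}^M$. Regard $u$ and $\lambda$ as functions of $x_2,\dots,x_M$, with $x_1=1$ substituted. Let $\mathcal N=\sum_j\Delta_j$, summed over the free variables. Define
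$$W=\mathcal Nw,\qquad a=\frac{2-\kappa}{2-\kappa+\gamma(N-M)},\qquad f=a_0-u,\qquad S=a-a_0-(1-a)gW,$$
where $a_0$ is the value of $a$ at $n=0$. Equations (A.2) and (A.3) become
$$
\begin{aligned}
\lambda&=\frac{f+S-g\mathcal Nf}{2-\kappa+a\gamma n},&\qquad \partial_\tau f&=-(1+\gamma-\kappa)\lambda^2-(1+g)\lambda\,\mathcal Nf,\\
\beta&=\frac{1-\gamma n\lambda+gW}{2-\kappa+\gamma(N-M)},& \partial_\tau w&=(1+\gamma-\kappa)\beta^2-(g\beta+\lambda)W,
\end{aligned}\tag{D.1}
$$
with $f=a_0$ and $w=0$ at $\tau=0$.

### D.2 Solving the system

Expand a function as $\varphi=\sum_J\varphi_J(\tau)\prod_{j\in J}x_j$, and set $\|\varphi\|=\sum_J\sup_\tau|\varphi_J|$. This is a Banach algebra norm that dominates the supremum. Norms of this kind for Fourier series go back to [Duchon and Robert (1988), 12], and were used for mean field games in [Ambrose (2018), 1].

Substituting $x_1=1$ does not increase the norm. The operator $\mathcal N$ multiplies $\varphi_J$ by $|J|$. With $\partial=\bar\tau\partial_\tau$ and zero initial data, solving one coefficient at a time gives
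$$\|(1+2\mathcal N)(\partial+1+2\mathcal N)^{-1}\|\le1,\qquad \|2\mathcal N(\partial+2\mathcal N)^{-1}\|\le1. \tag{D.2}$$

Write
$$f=\frac{4(1+F)}{\bar\tau},\qquad \lambda=\frac{2(1+\ell)}{\bar\tau},\qquad \Sigma=\frac{\bar\tau S}4.$$
Let $\ell_j$ be the copy of $\ell$ belonging to small seller $j$. The products in the equation for $w$ are $n\ell=\sum_jx_j\ell_j$ and $\ell W=\sum_j\ell_j\Delta_jw$. Hence $\|\nu\ell\|\le\alpha\|\ell\|$ and $\|\ell W\|\le\|\ell\|\|W\|$.

The coefficients $Ng$, $N\kappa$ and $a$ are analytic and uniformly bounded in a fixed disc around $\nu=0$. Since $\|\nu\|=\alpha$, their expansions hold in norm:
$$
g=\frac\epsilon{N(1+b)}+O\Big(\frac\alpha N\Big),\qquad
\kappa-\kappa|_{n=0}=\frac{\epsilon\nu}{N(1+b)^2}+O\Big(\frac{\alpha^2}N\Big),
$$
$$a-a_0=-\frac{\epsilon b\,\nu}{N(2+b)^2(1+b)^2}+O\Big(\frac{\alpha^2}N\Big).$$

Consider symmetric pairs $(F,W)$ in a ball $\|(1+\mathcal N)F\|+\|W\|\le C_1\alpha$, with $W$ vanishing at $n=0$. On this ball (D.1) takes the form
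$$
\begin{gathered}
1+\ell=\frac{1+F+\Sigma}{1+\nu/(2+b)}+O(1/N),\\
(\partial+1+2\mathcal N)F=2(F-\ell)-\ell^2-2\ell\,\mathcal NF+O(1/N),
\end{gathered}\tag{D.3}
$$
$$(\partial+2\mathcal N)w=k(\tau)-\frac{4\nu}{(2+b)^2}+O(\alpha^2). \tag{D.4}$$
Here $F(0)$ is a constant of size $O(1/N)$. The function $k(\tau)$ does not depend on the state, so it does not affect $W$.

By $T/N\le\alpha$, both $\ell-F$ and the right sides of the two differential equations have Lipschitz constants $O(\alpha)$ on the ball. At its center they have size $O(\alpha)$, apart from $k$. Fix $C_1$ large and then $\alpha$ small. By (D.2), the contraction principle gives a solution in the ball.

For this solution, the rates are at least $1/(2T)$ and the prices are bounded away from zero. Also $\sum_j|\Delta_jv^i|=O(1)$. Since $T\le\alpha N$, Lemma A.1 shows that it is the only perfect equilibrium.

### D.3 The scarcity premium

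Solving (D.4) gives
$$W=-\frac{2\nu}{(2+b)^2}\Big(1-\frac{\tau_0^2}{\bar\tau^2}\Big)+O(\alpha^2).$$
Substitute this into $S$ and use $1/N\le\alpha^2T/N$. We obtain $\Sigma=\Sigma_0+O(\alpha^2T/N)$, where $\Sigma_0=s\bar\tau\nu/N$ and
$$
4s=\frac{2\epsilon b}{(2+b)^3(1+b)}-\frac{\epsilon b}{(2+b)^2(1+b)^2}=\frac{\epsilon b^2}{(2+b)^3(1+b)^2}>0. \tag{D.5}
$$

We next compute the mean field rate. Put $\hat f=2/(2+b)-Y_1$, regarded as a function of $(\tau,\nu)$. In this market the master equation is
$$\hat\lambda=\frac{\hat f}{2+2\nu/(2+b)},\qquad \partial_\tau\hat f=-\hat\lambda^2-\hat\lambda\,\nu\partial_\nu\hat f.$$
In the variables $\hat F,\hat\ell$, this is (D.3) with $\Sigma=0$, no remainders, and $\nu\partial_\nu$ in place of $\mathcal N$.

The same contraction applies to power series in $\nu$, with the norm $\sum_k(2\alpha)^k\sup_\tau|\hat F_k|$. It gives a solution of size $O(\alpha)$. The characteristics $\dot\nu=-\nu\hat\lambda$ are positive solutions of (2.1). By uniqueness, this $\hat\lambda$ is the re-solved rate.

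Now substitute $\nu=\epsilon n/N$. In the expansion of $n^k$, a monomial loses degree only through repeated indices or indices equal to $1$. Hence
$$\|\mathcal N\nu^k-k\nu^k\|\le k^2\alpha^k/M.$$
It follows that $\hat F$ satisfies (D.3) with $\Sigma=0$ and remainders $O(1/N)$.

Put $G=F-\hat F$. Subtraction gives
$$\ell-\hat\ell=G+\Sigma_0+O(\mathcal Q),\qquad (\partial+1+2\mathcal N)G=-2\Sigma_0+O(\mathcal Q),$$
where $\mathcal Q=\alpha\|(1+\mathcal N)G\|+\alpha^2T/N$. Moreover,
$$(\partial+1+2\mathcal N)\Sigma_0=4\Sigma_0+O(T/N^2),$$
and $(1+\mathcal N)(G+\Sigma_0/2)$ is $O(1/N)$ at $\tau=0$. By (D.2), for small $\alpha$,
$$\|(1+\mathcal N)(G+\Sigma_0/2)\|=O(\alpha^2T/N).$$
Thus $\ell-\hat\ell=\Sigma_0/2+O(\alpha^2T/N)$. For $t\le T/2$ and $\nu\ge\alpha/10$, this yields
$$\lambda-\hat\lambda=\frac{s\nu}N+O\Big(\frac{\alpha^2}N\Big)\ge\frac{s\alpha}{20N}. \tag{D.6}$$

### D.4 Separating the two laws

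Under $\mathbb P$ we have $d\nu_t=-\nu_t\lambda\,dt+d\mathcal M_t$ for a martingale $\mathcal M$. The process $\nu$ makes at most $N$ jumps, each of size $\epsilon/N$. By Doob's inequality, $\mathbb E\sup|\mathcal M|^2=O(1/N)$. The same holds under $\hat{\mathbb P}$, with $\hat\lambda$ in place of $\lambda$.

The mean field flow solves $\dot\nu^*=-\nu^*\hat\lambda$ with $\nu^*_0=\alpha$. Since $\hat\lambda=2(1+O(\alpha))/\bar\tau$, we have $\nu^*_{T/2}\ge\alpha/5$. For $t\le T/2$, the map $\nu\mapsto\nu\hat\lambda$ has Lipschitz constant $O(1/T)$ on $[0,\alpha]$. Variation of constants therefore gives
$$
\begin{aligned}
|\nu_{T/2}-\nu^*_{T/2}|&\le C_2\sup|\mathcal M|&&\text{under }\hat{\mathbb P},\\
\nu_{T/2}-\nu^*_{T/2}&\le-c_2\alpha^2T/N+C_2\sup|\mathcal M|&&\text{under }\mathbb P.
\end{aligned}
$$
The second line follows from (D.6) when $\nu_{T/2}\ge\alpha/10$. Otherwise its left side is below $-\alpha/10$, and it holds directly. As $\eta^N-\eta=(\nu-\nu^*)/\epsilon$, Chebyshev's inequality proves both parts of (2.5).

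### D.5 Finite stocks and positive interest

Fix $N$ and $T$. Let $\bar v$ be the payoffs just constructed. Let $v$ be those of a perfect equilibrium with large stocks $K$ and interest rate $r$. Consider
$$\Psi=r+e^{2\tau}\sum_{j>M}e^{-x_j}.$$
Since rates are at most one, $\Psi$ is a supermartingale. It grows by a factor of at most $e$ at a sale, and it is at least one once a large seller has sold out.

Repeat the last step of Lemma A.1, stopping at the first such sell-out. Let $E(t)$ be the supremum of $|v^i-\bar v^i|/\Psi$. Both payoffs lie in $[0,T]$, and discounting adds a term of size at most $rT$. Hence
$$E(t)\le T+T^2+C\int_t^TE.$$
By (A.4), as $K\to\infty$ and $r\to0$, the rates converge to those of the unlimited game. The convergence is uniform over equilibria and over histories with a bounded number of sales. Because the rates are bounded, the laws converge in total variation.

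In the mean field game, $-\dot y_k\le h_k\le d_k\le y_{k-1}/2$ for $k\ge2$. Thus $y_k\le(T/2)^{k-1}/(k-1)!$, which tends to zero as $k\to\infty$. By Section B.1, the paths $(A,V_1,m_1)$ are equicontinuous. Each limit is the unique positive solution with unlimited stocks. So $\eta(T/2)$, the re-solved rates and $\hat{\mathbb P}$ converge as well. After adjusting $c$ and $C$, the inequalities (2.5) persist. ∎
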